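\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,times,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eqdef}{\triangleq}

\title{A Universal Rate for Growth-Optimal Portfolio Selection under Realized CVaR Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online portfolio selection under a limit on the \emph{realized} conditional value at risk (CVaR), the mean of the worst $1-\alpha$ fraction of the investor's own daily losses. Log-returns are bounded, and gains count as zero loss. We show that stationarity alone, with no mixing or ergodicity, yields a rate of convergence. Given any countable family of strategies, we construct one strategy that respects the limit on every day of every price sequence. In every stationary market, almost surely, its growth rate after $T$ days trails by at most $(\log T)^{-1/2+o(1)}$ every member of the family that met the limit in hindsight and has description length at most $T/\log^2T$. This holds for all $T$ outside a set of dyadic time scales of density zero. A version tuned to a fixed accuracy $\eps$ has $\tilde O(\eps^{-2})$ exceptional scales in expectation, over the whole infinite future. For $\alpha\ge 15/16$ and small limits, both exponents are optimal, already with one stock. A finite distribution-free bound holds for every weakly continuous law-invariant coherent risk measure. We make no claim of computational efficiency.
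\end{abstract}

\section{Introduction}

An investor with a risk limit is audited on the losses she actually incurred, and is compared with rivals who passed the same audit over the same finite period. Without the audit, online portfolio selection \cite{Cover} handles the comparison easily. If she gives strategy $i$ a share $e^{-K_i}$ of her initial wealth, her growth rate after $T$ days trails that strategy's by at most $K_i/T$, whatever the prices do.

Risk destroys guarantees of this kind. Against an adversary, vanishing regret is unattainable for standard risk-adjusted criteria in the experts setting \cite{EKW}, and against competitors that satisfy a constraint on average \cite{MTY}. Positive results therefore restrict the data or the competitors. The data may be taken to be i.i.d.\ \cite{MYJ}, or to mix at a quantified speed \cite{BLM}. The competitors may be required to satisfy the constraint on short windows \cite{Neely,Liak,Brav}. Chen et al.\ \cite{Chen} control empirical CVaR asymptotically on adversarial sequences. Yeh et al.\ \cite{Yeh} add a regret bound against fixed decisions that are safe in all but a vanishing fraction of the rounds.

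Stationary markets allow arbitrary dependence over time. In the ergodic case, the optimal unconstrained growth rate can be attained without knowing the law \cite{Algoet,GUW}. Uziel and El-Yaniv \cite{UE} brought CVaR constraints into this setting. Their guarantees are asymptotic, and they close by asking for finite-sample guarantees that avoid doubtful assumptions, expecting that some assumption beyond ergodicity will be needed. Their constraint is a time average of conditional CVaRs. It does not bound the CVaR of the realized losses by the same limit, although the latter is what their experiments report.

We show that a finite-sample theory exists under stationarity alone, and for realized CVaR. No rate can hold uniformly over markets at every horizon. What can be bounded is the \emph{number} of dyadic scales $(2^{k-1},2^k]$ at which the investor falls behind. For bounded log-returns, with gains counted as zero loss, we construct a strategy that never exceeds the limit. At horizon $T$ it competes with exponentially many strategies, which may be arbitrary learning algorithms. When tuned to accuracy $\eps$, it falls behind by more than $\eps$ at $O(\eps^{-2}\log^4(1/\eps))$ scales in expectation. This bound does not depend on the market, the number of stocks or the competitors. Letting $\eps$ decrease gives a single strategy with rate $(\log T)^{-1/2+o(1)}$ on a set of scales of density one (Theorem~\ref{thm:cvar}). For $\alpha\ge15/16$ and small limits, neither exponent can be improved, even by an investor who knows the law of the market and the horizon (Theorem~\ref{thm:lower}). The construction extends to all weakly continuous law-invariant coherent risk measures, with a bound that depends on the measure (Theorem~\ref{thm:general}).

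Several ingredients come from earlier work. Telescoping a bounded potential over time scales is the basis of selective prediction, due to Drucker \cite{Drucker} and Qiao and Valiant \cite{QV19,QV21}. Our lower bound is related to the multiscale construction in \cite{QV19}. Slowly varying Lagrange multipliers are known to compete with blockwise benchmarks \cite{Neely,Brav}, and priors over switching sequences are standard \cite{Singer,CBL}. Distribution-free fluctuation bounds for subadditive processes appear in \cite{Hochman}.

The additional difficulty here is that the loss distributions with small CVaR do not form a convex set. Two acceptable periods can combine into an unacceptable one. The investor must therefore commit to one convex piece of this set for many scales, and change pieces rarely. We choose the piece by a tournament, and bound the number of changes by a crossing inequality for \emph{differences} of superadditive processes.

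\section{Online Portfolio Selection}

The market has $n$ stocks and cash, and wealth is measured in units of the cash account. On day $t$ the investor chooses a portfolio $b_t$ from a compact convex set $\mathcal B\subset\mathbb R^n$ containing the all-cash portfolio $0$. A vector $x_t$ of excess returns is then revealed, taking values in a compact set $\mathcal X\subset\mathbb R^n$. The log-return of a portfolio $b$ is
\[
f_t(b)\eqdef\log(1+\langle b,x_t\rangle).
\]
After discounting, this includes the model with leverage and short selling in \cite{UE}. We assume $|f_t|\le1$ on $\mathcal B$; another bound would only change the unit in which log-returns are measured. By concavity, $f_t(sb)\ge sf_t(b)$ for $s\in[0,1]$.

A \emph{strategy} $\bS$ chooses $b_t$ as a measurable function of $x_1,\dots,x_{t-1}$. Its growth rate is
\[
W_T(\bS)\eqdef\frac1T\sum_{t=1}^Tf_t(b_t).
\]
A \emph{stationary market} is a stationary $\mathcal X$-valued process, which we may take to be indexed by $\mathbb Z$. Strategies see nothing before day $1$.

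We fix a countable family of strategies $\pi_1,\pi_2,\dots$, called \emph{experts}, with description lengths $K_i$ satisfying $\sum_ie^{-K_i}\le1$. The expert $\pi_1$ always holds cash, and $K_1=1$. The others are unrestricted. They may be constant portfolios, nearest-neighbor strategies or the strategy of \cite{UE}.

Intervals are intervals of days, and $u^\pm\eqdef\max\{\pm u,0\}$. The letter $C$ denotes constants that are absolute unless stated otherwise.

\section{Introducing Realized Risk}

The \emph{loss} of $b$ on day $t$ is $Y_t(b)\eqdef f_t(b)^-\in[0,1]$. It is convex in $b$ and vanishes at $0$. Put $\beta\eqdef1-\alpha\in(0,1)$. For a random loss $Y\in[0,1]$, the formula of Rockafellar and Uryasev \cite{RU} reads
\begin{equation}\label{eq:RU}
\CVaR_\alpha(Y)=\min_{c\in[0,1]}\Big\{c+\frac1\beta\,\E(Y-c)^+\Big\}.
\end{equation}
More generally, let $\rho$ be a function of the law of $Y$. The \emph{realized risk} $\rho_T(\bS)$ is its value at the empirical law of $Y_1(b_1),\dots,Y_T(b_T)$. For $\rho=\CVaR_\alpha$, this is at least the empirical CVaR of the signed losses $-f_t(b_t)$. The two agree whenever at least a fraction $\beta$ of the days bring no gain. Fix a limit $\gamma\in(0,1)$.

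\begin{defn}[$\gamma$-safe strategy]
A strategy $\bS$ is $\gamma$-safe if $\rho_T(\bS)\le\gamma$ for every $T$ and every sequence in $\mathcal X$.
\end{defn}

A bound on the average conditional CVaR does not give this property. Suppose that a strategy holds cash on odd days and, independently on each even day, loses $2\gamma$ with probability $2\beta$ and nothing otherwise. Its average conditional CVaR is $\gamma$, while its realized CVaR tends to $2\gamma$.

The competitors need to respect the limit only on the observed sequence, and only on the day of the comparison.

\begin{defn}[bad scale]
Scale $k$ is the interval $(2^{k-1},2^k]$. It is $(\eps,\eta)$-bad for $\bS$ if, for some $T$ in it and some expert $\pi_i$,
\[
K_i\le\eta T,\qquad \rho_T(\pi_i)\le\gamma,\qquad W_T(\pi_i)>W_T(\bS)+\eps .
\]
\end{defn}

Our bounds depend on $\rho$ through the number of convex pieces needed to describe the acceptable laws.

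\begin{defn}[cover]
A certificate is a list of $L$ convex nondecreasing functions $g_l:[0,1]\to[-1,1]$ with $g_l(0)\le-\sigma<0$. A loss $Y$ satisfies it if $\E g_l(Y)\le0$ for all $l$. An $\eps$-cover with parameters $(N,L,\sigma)$ is a family of $N$ certificates such that
\begin{itemize}
\item[(a)] if $Y$ satisfies one of them, then $\rho(Y)\le\gamma$;
\item[(b)] if $\rho(Y)\le\gamma$, then $(1-\eps)Y$ satisfies one of them.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:cover}
Let $\eps\in(0,1/2]$.
\begin{itemize}
\item[(i)] $\CVaR_\alpha$ has an $\eps$-cover with $N\le2/\eps$, $L=1$ and $\sigma=\beta\gamma\eps/2$.
\item[(ii)] A convex combination of $d$ CVaRs, with smallest tail fraction $\beta$, has an $\eps$-cover with $N\le(5/(\gamma\eps))^d$ and the same $L$ and $\sigma$.
\item[(iii)] Every law-invariant coherent risk measure that is weakly continuous on the laws on $[0,1]$ has an $\eps$-cover with finite $N$ and $L$.
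\end{itemize}
\end{lem}

The proofs of the lemmas and theorems are in the appendices.

\section{Optimality of the Rate $(\log T)^{-1/2}$}
\label{sec:lower}

We first determine what cannot be achieved. In this section $\rho=\CVaR_\alpha$, and there is one stock, with
\[
\mathcal B=[0,1],\qquad \mathcal X=\{w,-w,-2w\},\qquad w\eqdef2\gamma .
\]
Let $\Reg_T(\bS)$ be the largest $W_T(b)$ among constant portfolios $b$ with $\rho_T(b)\le\gamma$, minus $W_T(\bS)$.

\begin{thm}[Square-summable rates are unattainable]\label{thm:lower}
There is an absolute constant $\gamma_0>0$ such that, for $\beta\le1/16$ and $\gamma\le\gamma_0$, there are $c_0,C_0>0$, depending only on $\beta$ and $\gamma$, with the following property. Let $\eps_1,\eps_2,\dots>0$ satisfy
\[
\sum_i\eps_i^2\le c_0,\qquad \eps_{i+1}\ge\eps_i/2 .
\]
Let $T_1\ge C_0\eps_1^{-3}$ be a power of two, and put $T_i=128^{i-1}T_1$. Then there is a stationary ergodic market in which, for every $i$ and every strategy $\bS$,
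\[
\Prob\big(\Reg_{T_i}(\bS)>\eps_i\ \text{ or }\ \rho_{T_i}(\bS)>\gamma+\eps_i\big)\ge\tfrac1{10}.
\]
\end{thm}

The strategy may depend on the law of the market and on $T_i$. Rounding a constant portfolio down to a multiple of $\eps$ does not increase its risk, and costs at most $\eps$ in growth. A grid of constant experts therefore suffices to witness the regret. For $\gamma$-safe strategies the theorem has three consequences.
\begin{itemize}
\item Since $T_1$ can be arbitrarily large with $\eps_1$ fixed, no vanishing bound holds uniformly over stationary markets at every horizon.
\item Take $\eps_i=2\eps$ for $i\le c_0/(8\eps^2)$, and halve $\eps_i$ at each later step. If the experts include the grid and $T_1$ is large enough, the expected number of $(\eps,\eta)$-bad scales is $\Omega(\eps^{-2})$, for any given $\eta>0$.
\item Take $\eps_i$ proportional to $1/(\sqrt{i+9}\,\log(i+9))$. In one fixed market, at every seventh scale from $T_1$ on, the regret is at least of order $1/(\sqrt{\log T}\log\log T)$ with probability at least $1/10$. By bounded convergence, the scales with such regret cannot almost surely have density zero.
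\end{itemize}
The next section matches the last two statements up to lower-order logarithmic factors.

\section{Risk-Certified Tournament Investment Strategy}
\label{sec:alg}

Fix $\eps\in(0,1/2]$ and an $\eps$-cover $(g_{j,l})_{j\le N,\,l\le L}$. Write $g_{j,l,t}(b)\eqdef g_{j,l}(Y_t(b))$, which is convex in $b$. Set
\[
\Lambda\eqdef\frac4\sigma,\quad H\eqdef1+L\Lambda,\quad \kappa\eqdef\frac{\eps}{H^2},\quad M\eqdef\frac9{\kappa^2},\quad h\eqdef\lceil\log_2(2N)\rceil .
\]
Let $q$ be the least integer with $2^q\ge\max\{M,\,300hN/\eps\}$.

A \emph{plan} $\pi$ on an interval $I$ partitions $I$ into intervals $J$ and assigns an expert $i(J)$ to each. On $J$ it starts a fresh copy of that expert, which sees only the data in $J$, and plays $1-\eps$ times its portfolio. Write $\pi(t)$ for the resulting portfolio, and put
\[
K(\pi)\eqdef\sum_J\Big(K_{i(J)}+\log\big(|J|(|J|+1)\big)\Big).
\]
The \emph{score} of certificate $j$ on $I$ is
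\begin{equation}\label{eq:U}
U_j(I)\eqdef\sup_{\pi}\Big\{\sum_{t\in I}f_t(\pi(t))-\Lambda\sum_{l=1}^L\Big(\sum_{t\in I}g_{j,l,t}(\pi(t))\Big)^+-\frac{K(\pi)}\kappa\Big\}.
\end{equation}
Plans can be concatenated, so the scores are superadditive. This remains true although longer intervals make more complex experts affordable, and it is why our bounds do not depend on the experts.

Place the certificates at the leaves of a binary tree of depth at most $h$. The value of a node after day $T$ is the largest $U_j([1,T])$ among its leaves. Each internal node has a \emph{pointer} to one of its children, initially arbitrary. After day $T$, the pointer moves to the other child if that child's value is larger by more than $\eps T/h$. The \emph{winner} is the leaf $j$ reached by following the pointers from the root. It satisfies
\begin{equation}\label{eq:winner}
U_j([1,T])\ge\max_{j'}U_{j'}([1,T])-\eps T .
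\end{equation}
We say that \emph{the past satisfies} $j$ if, for every $l$, the sum of $g_{j,l,t}(b_t)$ over all days played so far is at most $0$. Algorithm~\ref{alg:main} defines the \emph{Risk-Certified Tournament} strategy (RCT).

\begin{algorithm}[t]
\caption{Risk-Certified Tournament (RCT)}\label{alg:main}
Hold cash on the scales $k<3q$. Cut each scale $k\ge3q$ into \emph{episodes} of $2^{k-q}$ days. At the start of an episode $E$, let $j$ be the winner. If the past does not satisfy $j$, hold cash throughout $E$. Otherwise run the following routine.

\medskip
\textbf{Routine $j$.} Set $R=2^{-q/2}|E|$ and reserves $S_1=\dots=S_L=0$. Give each plan $\pi$ on $E$ the weight $e^{-K(\pi)}$. On each day $t\in E$:
\begin{enumerate}
\item Set the prices $\lambda_{l,t}=\Lambda(1-S_l/R)^+$.
\item If $\min_lS_l<1$, the day is \emph{forced}: play $b_t=0$ and leave the weights unchanged.
\item Otherwise play the weighted mean $b_t$ of the portfolios $\pi(t)$. After seeing $x_t$, multiply the weight of each $\pi$ by $\exp(\kappa\mathcal L_t(\pi(t)))$, where
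\[
\mathcal L_t(b)\eqdef f_t(b)-\sum_l\lambda_{l,t}\,g_{j,l,t}(b).
\]
\item In both cases, replace each $S_l$ by $S_l-g_{j,l,t}(b_t)$.
\end{enumerate}
\end{algorithm}

\begin{thm}[Distribution-free bound]\label{thm:general}
Given an $\eps$-cover with parameters $(N,L,\sigma)$, RCT is $\gamma$-safe. In every stationary market, the expected number of its $(7\eps,\eps^2/H^2)$-bad scales is at most
\[
C\,\frac N\eps\,\log^2(2N)\,\log^2\frac{2NL}{\sigma\eps}.
\]
\end{thm}

By Lemma~\ref{lem:cover}, this is finite for every weakly continuous law-invariant coherent risk measure, and it is $\tilde O(\eps^{-d-1})$ for a mixture of $d$ CVaRs. A limit on the mean loss needs only the certificate $g(y)=y-\gamma$, which gives $\tilde O(\eps^{-1})$. By Theorem~\ref{thm:lower}, realized CVaR is therefore strictly more costly than this additive constraint.

\begin{thm}[Universal rate for CVaR]\label{thm:cvar}
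Let $\rho=\CVaR_\alpha$.
\begin{itemize}
\item[(a)] For every $\eps\in(0,1/2]$ there is a $\gamma$-safe strategy such that, with $\eta=\beta^2\gamma^2\eps^4/C$, the expected number of $(\eps,\eta)$-bad scales in every stationary market is at most
\[
C\eps^{-2}\log^4\frac1{\beta\gamma\eps}.
\]
\item[(b)] There is a single $\gamma$-safe strategy $\bS$ with the following property. In every stationary market, almost surely, there is a set of scales of density one in $\mathbb N$ such that, for every $T$ in these scales,
\[
W_T(\bS)\ \ge\ \sup\Big\{W_T(\pi_i):K_i\le\frac T{\log^2T},\ \rho_T(\pi_i)\le\gamma\Big\}-C\,\frac{(\log\log T)^3}{\sqrt{\log T}} .
\]
\end{itemize}
\end{thm}

Any finite price history, repeated periodically and entered on a uniformly random date, is a stationary market. Part (a) therefore also applies to an adversarially chosen history, on average over the starting date.

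\section{Concluding Remarks}

Under a realized CVaR limit, a stationary market can make the investor fall behind at any given horizon. It cannot do so often: order $\eps^{-2}$ scales, up to logarithmic factors, is the worst case at accuracy $\eps$. The resulting rate is slow, and Theorem~\ref{thm:lower} shows that a better exponent requires an assumption beyond stationarity and ergodicity.

Several questions remain. We have not determined the exact logarithmic factors, or the right exponent for mixtures of several CVaRs. We do not know whether one safe strategy can have a bounded expected number of bad scales for every $\eps$ at once; the strategy in Theorem~\ref{thm:cvar}(b) only confines them to a set of density zero. Finally, RCT optimizes and averages over all plans, and we have not addressed its efficient implementation.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}

(i) and (ii). Let $\rho=\sum_{a=1}^d\nu_a\CVaR_{1-\beta_a}$ and $\beta=\min_a\beta_a$. Consider the vectors $(c_a)\in[0,2]^d$ whose coordinates are multiples of $\eps\gamma/2$ and which satisfy $\sum_a\nu_ac_a\le(1-\eps/2)\gamma$. For each take the certificate
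\[
g(y)=\beta\Big(\sum_a\nu_a\big(c_a+(y-c_a)^+/\beta_a\big)-\gamma\Big).
\]
It takes values in $[-1,1]$, and $g(0)\le-\beta\gamma\eps/2$. Property (a) follows from \eqref{eq:RU}, whose minimum is unchanged if $c$ ranges over $[0,2]$. For (b), multiply the minimizing thresholds for $Y$ by $1-\eps$ and round them up to the grid. Rounding up increases each objective in \eqref{eq:RU} by at most $\eps\gamma/2$. The weighted objective for $(1-\eps)Y$ is therefore at most $(1-\eps/2)\gamma$. This shows both that the rounded vector is admissible and that its certificate is satisfied. Counting grid points gives the bounds on $N$.

(iii). For a law $\mu$ with $\rho(\mu)\le\gamma$, put $s_\mu(c)=\E_\mu((1-\eps)Y-c)^+$ and
\[
g_l(y)=\tfrac12\big((y-l/L)^+-s_\mu(l/L)-1/L\big),\qquad 0\le l<L .
\]
For large $L$ this certificate has property (a). Otherwise, taking a weak limit of counterexamples, we obtain a law $\nu$ with $\rho(\nu)\ge\gamma$ and $\E_\nu(Y-c)^+\le s_\mu(c)$ for all $c\in[0,1]$. By Kusuoka's theorem \cite{Kusuoka}, $\rho$ is a supremum of mixtures of CVaRs. Hence \eqref{eq:RU} gives $\rho(\nu)\le(1-\eps)\rho(\mu)<\gamma$, a contradiction.

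The laws of $Y$ for which $(1-\eps)Y$ satisfies this certificate strictly form a weak neighborhood of $\mu$. The set $\{\rho\le\gamma\}$ is compact, so finitely many such neighborhoods cover it. Repeating functions where needed gives a common $L$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Given a \emph{regime} sequence $\theta_t\in[0,\gamma]$, let the returns be independent, with
\begin{equation}\label{eq:market}
\Prob(x_t=-2w)=\beta\theta_t,\quad \Prob(x_t=-w)=\beta(4-\theta_t),\quad \Prob(x_t=w)=1-4\beta .
\end{equation}
Put $y_1(b)=-\log(1-wb)$, $y_2(b)=-\log(1-2wb)$ and $\bar\theta=T^{-1}\sum_{t\le T}\theta_t$. Let $b^*(\theta)$ be the solution of
\[
y_1(b)+\theta\,(y_2(b)-y_1(b))=\gamma .
\]
Below, $O(\gamma)$ hides absolute constants. We have $b^*=\frac12+O(\gamma)$ and, by implicit differentiation, $db^*/d\theta=-\frac12+O(\gamma)$. We take $\gamma_0$ small enough that $|db^*/d\theta|\ge1/4$.

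The next lemma says that a successful strategy must hold nearly $b^*(\bar\theta)$ throughout, and hence must predict $\bar\theta$.

\begin{lem}\label{lem:rigid}
Let $\xi>0$ be small enough and $T\ge C_0\xi^{-3}$, with both conditions depending only on $\beta$ and $\gamma$. For every regime sequence and every strategy, the following holds with probability at least $1-\xi$. If $\Reg_T\le\xi$ and $\rho_T\le\gamma+\xi$, then
\[
\frac1T\sum_{t\le T}|b_t-b^*(\bar\theta)|\le\frac{50\xi}w .
\]
\end{lem}

\begin{proof}
For $b,u\in[0,1]$, the means of $f_t(b)$ and of $y_1(u)+(Y_t(b)-y_1(u))^+/\beta$ in regime $\theta$ are
\begin{align*}
F(b,\theta)&=(1-4\beta)\log(1+wb)-\beta(4-\theta)y_1(b)-\beta\theta y_2(b),\\
G(b,u,\theta)&=y_1(u)+(4-\theta)(y_1(b)-y_1(u))^++\theta(y_2(b)-y_1(u))^+ .
\end{align*}
Both are affine in $\theta$. Write $b^*=b^*(\bar\theta)$, so that $G(b^*,b^*,\bar\theta)=\gamma$. With $\mu=1-8\beta\in[1/2,1]$, we have $\partial_bF=w(\mu+O(\gamma))$. The slope of $G$ in $b$ is $wO(\gamma)$ for $b<u$ and $w(4+O(\gamma))$ for $b>u$. The slope of $u\mapsto G(u,u,\theta)$ is $w(1+O(\gamma))$.

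Given $u$, take $\lambda=\mu/2$ if $u\le b^*$, and $\lambda=3\mu/2$ otherwise. For small $\gamma_0$, these slopes give
\begin{align*}
F(b,\theta)-\lambda G(b,u,\theta)&\le F(u,\theta)-\lambda G(u,u,\theta)-\tfrac w5|b-u|,\\
F(u,\bar\theta)-\lambda G(u,u,\bar\theta)&\le F(b^*,\bar\theta)-\lambda\gamma-\tfrac w5|u-b^*| .
\end{align*}
Averaging the first inequality over the days and applying the second yields
\begin{equation}\label{eq:rigid}
\frac1T\sum_t\big(F(b_t,\theta_t)-\lambda G(b_t,u,\theta_t)\big)\le F(b^*,\bar\theta)-\lambda\gamma-\frac w{5T}\sum_t|b_t-b^*| .
\end{equation}

Let $b'=b^*-2\xi/w$. Apply the Azuma--Hoeffding inequality to the strategy and to the constant portfolio $b'$, with a union bound over a net of values of $u$. With probability at least $1-\xi$, the realized averages of both quantities are within $\xi$ of the corresponding averages of $F$ and $G$, for all $u\in[0,1]$. We work on this event.

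Since $G(b',b',\bar\theta)\le\gamma-\xi$, we have $\rho_T(b')\le\gamma$. Also $W_T(b')\ge F(b^*,\bar\theta)-5\xi$. The strategy's minimizing threshold in \eqref{eq:RU} is at most $\gamma+\xi\le y_1(1)$, so it equals $y_1(u)$ for some $u\in[0,1]$. For this $u$, the average of $G(b_t,u,\theta_t)$ is at most $\gamma+2\xi$. Thus \eqref{eq:rigid} gives
\[
W_T(\bS)\le F(b^*,\bar\theta)+4\xi-\frac w{5T}\sum_t|b_t-b^*| .
\]
Together with $W_T(b')-W_T(\bS)\le\xi$, this proves the lemma.
\end{proof}

\paragraph{The market.}
Put $\delta_i=20000\,\eps_i/w$. Choose $c_0$ so small that $\sum_i\delta_i^2\le\gamma^2/32$, that $\eps_i\le1/200$, and that Lemma~\ref{lem:rigid} applies with $\xi=\eps_i$. The condition $T_i\ge C_0\eps_i^{-3}$ holds for all $i$ because $\eps_{i+1}\ge\eps_i/2$.

Let $\tau$ be a uniformly random $2$-adic integer, that is, an infinite string of fair binary digits, with addition by carrying. Let $r_i(t)$ be $+1$ or $-1$ according as the digit of $\tau+t-1$ with place value $T_i$ is $0$ or $1$. Define
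\begin{gather*}
s_i(t)=\sum_{j>i}\delta_jr_j(t),\qquad
\chi_i(t)=\mathbf 1\{|s_j(t)|\le\gamma/4\text{ for all }j\ge i\},\\
\theta_t=\frac\gamma2+\sum_{i\ge1}\delta_ir_i(t)\chi_i(t).
\end{gather*}
For fixed $t$ the signs are independent, so the series converge almost surely. The indicator $\chi_i(t)$ is nondecreasing in $i$ and eventually equals $1$. If $i$ is the first index at which it does, then $\theta_t-\gamma/2=s_i(t)+\delta_ir_i(t)$. Hence $\theta_t\in[0,\gamma]$. Kolmogorov's maximal inequality gives $\Prob(\chi_i(t)=1)\ge1/2$.

Draw the returns by \eqref{eq:market}. The resulting process is a factor of the product of the ergodic map $\tau\mapsto\tau+1$ and an i.i.d.\ shift. It is therefore stationary and ergodic.

\paragraph{The average regime is unpredictable.}
Fix $i$ and put $T=T_i$. Write
\[
\tau=aT+vT/64+z,\qquad 0\le v<64,\quad 0\le z<T/64,
\]
so that $a,v,z$ are independent and uniform. Let $\mathcal E$ be the event that $a$ is even, $\chi_i(1)=1$ and $v<32$. These conditions involve disjoint sets of digits, so $\Prob(\mathcal E)\ge1/8$.

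Condition on $\mathcal E$, $a$ and $z$. Then $v$ is uniform on $32$ values. On days $1,\dots,T/2$, the signs $r_j(t)$ with $j\ge i$ are determined by $a$, and those with $j<i$ are determined by $z$. The regime on these days thus does not depend on $v$. Consequently
\[
\hat b\eqdef\frac2T\sum_{t\le T/2}b_t
\]
is conditionally independent of $v$.

We now compute $\bar\theta$. The terms with $j>i$ are constant on $[1,T]$ and determined by $a$, because $a$ is even. For the same reason $\chi_i=1$ on $[1,T]$. The sign $r_i$ equals $-1$ on exactly $vT/64+z$ of these days. For $j<i$, time splits into periods of $2T_j$ days on which $\chi_j$ is constant and $r_j$ sums to zero. The $j$th term therefore sums over $[1,T]$ to at most $2\delta_jT_j$ in absolute value. Since $\delta_j\le2^{i-j}\delta_i$, we obtain
\[
\bar\theta=\psi(a,z)-\frac{\delta_iv}{32}+e,\qquad |e|\le2\delta_i\sum_{p\ge1}64^{-p}=\frac{2\delta_i}{63},
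\]
for some function $\psi$. Two values of $v$ that differ by at least $4$ give values of $\bar\theta$ that differ by at least $\delta_i/20$. The corresponding values of $b^*(\bar\theta)$ differ by at least $250\eps_i/w$.

Hence, whatever $\hat b$ is, at most four of the $32$ values of $v$ satisfy $|\hat b-b^*(\bar\theta)|\le100\eps_i/w$. By Lemma~\ref{lem:rigid}, outside an event of probability $\eps_i$, this inequality holds whenever $\Reg_T\le\eps_i$ and $\rho_T\le\gamma+\eps_i$. The probability of failure is therefore at least $\frac18\cdot\frac78-\eps_i\ge\frac1{10}$. \qed

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:cvar}}

\subsection{Superadditive scores}

Call a function $P$ of intervals \emph{regular} if
\begin{itemize}
\item $P(I)$ is a measurable function of the string $(x_t)_{t\in I}$, the same function for all intervals of a given length;
\item $P(I\cup J)\ge P(I)+P(J)$ for adjacent intervals $I$ and $J$;
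\item $|P(I)|\le\max\{|I|,M\}$.
\end{itemize}
Finite minima and convex combinations of regular functions are regular, as is $0$.

Each $U_j$ is regular. Superadditivity follows by concatenating plans, since $K$ is additive and $(\cdot)^+$ is subadditive. Clearly $U_j(I)\le|I|$. The plan that holds cash on $m$ days as a single segment has
\begin{equation}\label{eq:cash}
K(\pi)/\kappa\le3\sqrt m/\kappa\le\max\{m,M\},
\end{equation}
which gives the lower bound.

If $I$ is tiled by \emph{blocks} $B$ of length $m$, define the \emph{defect}
\[
D_P(I,m)\eqdef P(I)-\sum_BP(B)\ \ge0 .
\]

\begin{lem}\label{lem:defect}
Let $P$ be regular.
\begin{itemize}
\item[(i)] If $I$ is tiled by blocks of length $m\ge M$, then for every interval $J\subseteq I$,
\[
\Big|P(J)-\sum_{B\subseteq J}P(B)\Big|\le D_P(I,m)+4m .
\]
\item[(ii)] Let the market be stationary, and let $I_k$ be intervals of length $2^k$ whose positions are independent of it. For every integer $p\ge1$,
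\[
\sum_{k:\,2^{k-p}\ge M}2^{-k}\,\E D_P(I_k,2^{k-p})\le2p .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The interval $J$ consists of whole blocks and at most two shorter pieces. Hence $P(J)\ge\sum_{B\subseteq J}P(B)-2m$. The same is true of $I\setminus J$, so
\[
P(I)\ge P(J)+\sum_{B\cap J=\emptyset}P(B)-2m .
\]
Substitute $P(I)=\sum_BP(B)+D_P(I,m)$, and note that at most two blocks meet $J$ without lying in it.

(ii) Put $u_k=2^{-k}\E P([1,2^k])$, which lies in $[-1,1]$ when $2^k\ge M$. By stationarity the $k$th term is $u_k-u_{k-p}$, and the sum telescopes.
\end{proof}

\begin{lem}[Crossing inequality]\label{lem:cross}
Let $P$ and $Q$ be regular, $\delta\in(0,1)$ and $2^q\ge\max\{M,300/\delta\}$. After day $T$, set a pointer to $+$ if $(P-Q)([1,T])>\delta T$, set it to $-$ if $(P-Q)([1,T])<-\delta T$, and otherwise leave it unchanged. In a stationary market, the expected number of scales in which the pointer changes is at most $Cq/\delta$.
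\end{lem}

\begin{proof}
By monotone convergence, it suffices to count the scales $k\le k^*$ for a fixed $k^*\ge2q$.

\emph{Step 1: a dyadic process with few crossings.} Choose an interval $J$ of length $2^{k^*}$ uniformly among those containing day $1$, independently of the market. Halve it repeatedly, and let $J_k$ be the piece of length $2^k$ containing day $1$. By stationarity, the string of returns on $J$ is independent of the position of day $1$ within $J$.

Reveal this string, and then reveal the positions of $J_{k^*-1},\dots,J_q$ within $J$ one at a time. Each step selects a uniformly random half. By superadditivity, $2^{-k}P(J_k)$ and $2^{-k}Q(J_k)$ are supermartingales as $k$ decreases, with values in $[-1,1]$. Hence
\[
Z_k\eqdef2^{-k}(P-Q)(J_k)\in[-2,2]
\]
is a martingale plus a predictable process of expected total variation at most $4$. As in Doob's upcrossing argument, buy one unit of $Z$ when $Z\le-\delta/4$ and sell it when $Z\ge\delta/4$. The expected gain is at most $4$. The gain is at least $\delta/2$ times the number of upcrossings, minus $2$. So the expected number of crossings of $[-\delta/4,\delta/4]$, in either direction, is at most $C/\delta$.

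\emph{Step 2: calm scales.} Put
\[
Q_\pm(I)=Q(I)\pm\tfrac\delta2|I|,\qquad P_\pm=\min\{P,Q_\pm\}.
\]
Then $P_+/2$ and $P_-/2$ are regular. Let $I_k$ consist of $J_k$ and the $2^k$ days after it, so that $I_k\supseteq[1,2^k]$. Tile $I_k$ by blocks of length $m=2^{k-q}$. Call $k$ \emph{calm} if $k\ge2q$ and the defects of $P,Q,P_+,P_-$ on $I_k$ are all at most $\delta2^k/100$. By Lemma~\ref{lem:defect}(ii) with $p=q+1$ and Markov's inequality, the expected number of scales that are not calm is at most $Cq/\delta$.

\emph{Step 3: on calm scales the pointer follows $Z$.} Let $k$ be calm, and suppose that $(P-Q)([1,T])>\delta T$ for some $T$ in scale $k$. We claim that $Z_k\ge\delta/4$. If not, $F\eqdef P-Q_+$ satisfies
\[
F([1,T])>\delta2^k/4,\qquad F(J_k)<-\delta2^k/4 .
\]
By Lemma~\ref{lem:defect}(i), applied to $P$ and to $Q$, every interval $I\subseteq I_k$ satisfies
\[
\Big|F(I)-\sum_{B\subseteq I}F(B)\Big|\le\frac{\delta2^k}{50}+9m\le\frac{\delta2^k}{20}.
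\]
So both $\sum_BF(B)^+$ and $\sum_BF(B)^-$, summed over the blocks of $I_k$, are at least $\delta2^k/5$. Since $P=P_++F^+$ and $Q_+=P_++F^-$, superadditivity of $P$ and $Q_+$ gives
\[
P_+(I_k)\ge\min\Big\{\sum_BP(B),\ \sum_BQ_+(B)\Big\}\ge\sum_BP_+(B)+\frac{\delta2^k}5 .
\]
This contradicts calmness and proves the claim. The same argument with $Q_-$ and $P_-$ shows that $(P-Q)([1,T])<-\delta T$ forces $Z_k\le-\delta/4$.

Thus the pointer changes at most once in a calm scale. When it does, $Z_k$ has the new sign and $|Z_k|\ge\delta/4$. List in order the scales in which the pointer changes. If two consecutive entries are calm, then $Z$ crosses $[-\delta/4,\delta/4]$ between them. The length of the list is therefore at most one, plus the number of crossings, plus twice the number of scales that are not calm.
\end{proof}

\begin{lem}\label{lem:tree}
In a stationary market, the expected number of scales in which some pointer of the tournament changes is at most $Cqh^2N/\eps$.
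\end{lem}

\begin{proof}
Consider a node with leaf set $A$, whose children have leaf sets $A_1$ and $A_2$. A maximum of scores need not be superadditive. However, for $a=1,2$, the function
\[
P_a\eqdef\frac1{|A|}\Big(\sum_{j\in A}U_j-\max_{j\in A_a}U_j\Big)=\min_{j\in A_a}\frac1{|A|}\sum_{j'\in A\setminus\{j\}}U_{j'}
\]
is regular. The difference between the values of the two children is $|A|(P_2-P_1)$. Lemma~\ref{lem:cross}, with $\delta=\eps/(h|A|)$, bounds the contribution of this node by $Cqh|A|/\eps$. The sizes $|A|$ of the internal nodes sum to at most $hN$.
\end{proof}

\subsection{One episode}

\begin{lem}\label{lem:episode}
Suppose that routine $j$ is run on an episode $E$, and tile $E$ by blocks $B$ of length $m=2^{-q}|E|$. On every sequence the reserves stay nonnegative, and
\[
\sum_{t\in E}f_t(b_t)\ge\sum_BU_j(B)-\eps|E| .
\]
\end{lem}

\begin{proof}
On a forced day all reserves increase. On any other day they start at $1$ or more and change by at most $1$. So they stay nonnegative. We omit $j$ from the notation, and note that
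\[
m\ge M,\qquad R^2=m|E|,\qquad 2m\le R\le\eps|E|/(4H).
\]

We build a plan $\pi$ on $E$ block by block. Suppose first that $B$ has no forced day. On $B$, each price stays within $\Lambda m/R$ of its initial value, which lies in $[0,\Lambda]$. For any $\zeta>0$, a nearly optimal plan $\pi_B$ in \eqref{eq:U} therefore satisfies
\begin{equation}\label{eq:block}
\sum_{t\in B}\mathcal L_t(\pi_B(t))-K(\pi_B)/\kappa\ge U(B)-Hm^2/R-\zeta .
\end{equation}
If $B$ has a forced day, some reserve is below $m$ at the start of every day of $B$. Its price is then at least $\Lambda/2$, so $\mathcal L_t(0)\ge\Lambda\sigma/2=2$ on $B$. Let $\pi_B$ hold cash. By \eqref{eq:cash}, the left side of \eqref{eq:block} is at least $2m-m\ge U(B)$, so \eqref{eq:block} holds again. Let $\pi$ be the concatenation of these plans. It agrees with the routine on every forced day.

The initial weights sum to at most $1$, because $1/(s(s+1))$ is a probability distribution on segment lengths $s\ge1$. Each $\mathcal L_t$ is concave, with $|\mathcal L_t|\le H$. By Hoeffding's lemma and Jensen's inequality, the logarithm of the total weight grows on an unforced day by at most $\kappa\mathcal L_t(b_t)+\kappa^2H^2/2$. Comparing the total weight with that of $\pi$ gives the usual exponential weights bound \cite{CBL},
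\[
\sum_{t\in E}\mathcal L_t(b_t)\ge\sum_{t\in E}\mathcal L_t(\pi(t))-\frac{K(\pi)}\kappa-\frac{\kappa H^2|E|}2 .
\]
Summing \eqref{eq:block} over the blocks and letting $\zeta\to0$, we get
\begin{equation}\label{eq:primal}
\sum_{t\in E}\mathcal L_t(b_t)\ge\sum_BU(B)-HR-\eps|E|/2 .
\end{equation}

Finally, let $\Psi(s)=\frac{\Lambda R}2\big((1-s/R)^+\big)^2$. Its derivative is $-\Lambda(1-s/R)^+$, which is $\Lambda/R$-Lipschitz. So on day $t$, $\Psi(S_l)$ grows by at most $\lambda_{l,t}g_{l,t}(b_t)+\Lambda/(2R)$. Since $\Psi\ge0$ and $\Psi(0)=\Lambda R/2$,
\[
\sum_l\sum_{t\in E}\lambda_{l,t}g_{l,t}(b_t)\ge-\frac{L\Lambda}2\Big(R+\frac{|E|}R\Big)\ge-HR .
\]
Add this to \eqref{eq:primal} and use $2HR\le\eps|E|/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Safety.} The empty past satisfies every certificate, and a day in cash decreases all the sums involved. Routine $j$ starts only when the past satisfies $j$. Its reserves stay nonnegative, so the past satisfies $j$ throughout the episode. Thus the past always satisfies some certificate, and property (a) of the cover gives $\rho_T\le\gamma$.

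\emph{Exceptional scales.} Call scale $k$ \emph{settled} if
\begin{enumerate}
\item $k\ge4q$;
\item no pointer changes in the scales $k-2q+1,\dots,k$;
\item $D_{U_j}([1,2^k],2^{k-3q})\le\eps2^{k-1}$ for every $j$.
\end{enumerate}
By Lemma~\ref{lem:tree}, Lemma~\ref{lem:defect}(ii) and Markov's inequality, the expected number of unsettled scales is at most
\[
4q+Cq^2h^2N/\eps+12qN/\eps .
\]
This is within the stated bound, since $q\le C\log(2NL/(\sigma\eps))$. It remains to show that a settled scale is not bad.

\emph{Growth on a settled scale.} Let $k$ be settled, and let $j$ be the winner from the end of day $2^{k-2q}$ through day $2^k$. On day $2^{k-2q}$, each sum $\sum_tg_{j,l,t}(b_t)$ is at most $2^{k-2q}$. Until the past satisfies $j$, RCT holds cash, and each sum falls by at least $\sigma$ a day. Once the past satisfies $j$, it continues to do so through day $2^k$. Since $2^q\ge1+1/\sigma$, every episode in $(2^{k-q},2^k]$ runs routine $j$.

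Let $T$ belong to scale $k$, and tile $[1,2^k]$ by blocks $B$ of length $m=2^{k-3q}\ge M$. The complete episodes in $(2^{k-q},T]$ cover all of $[1,T]$ except at most $2\cdot2^{k-q}$ days. The blocks that Lemma~\ref{lem:episode} uses for these episodes are unions of our blocks $B$. That lemma, superadditivity, and the bounds $|f_t|\le1$ and $U_j(B)\le m$ give
\[
\sum_{t\le T}f_t(b_t)\ge\sum_{B\subseteq[1,T]}U_j(B)-\eps T-4\cdot2^{k-q}.
\]
Now apply Lemma~\ref{lem:defect}(i), condition 3, the inequality $8\cdot2^{k-q}\le\eps T$, and \eqref{eq:winner}:
\begin{equation}\label{eq:final}
\sum_{t\le T}f_t(b_t)\ge U_j([1,T])-3\eps T\ge\max_{j'}U_{j'}([1,T])-4\eps T .
\end{equation}

Let $\pi_i$ be an expert with $\rho_T(\pi_i)\le\gamma$ and $K_i\le\eps^2T/H^2=\kappa\eps T$. Consider the plan that uses it on $[1,T]$ as a single segment. By convexity, its losses are at most $1-\eps$ times those of $\pi_i$. By property (b) and monotonicity of the certificates, their empirical law satisfies some certificate $j'$. The total log-return of the plan is at least $TW_T(\pi_i)-\eps T$. Since $T\ge M^2$, we also have $\log(T(T+1))\le2\sqrt T\le\kappa\eps T$. Hence
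\[
U_{j'}([1,T])\ge TW_T(\pi_i)-3\eps T .
\]
With \eqref{eq:final}, this gives $W_T(\mathrm{RCT})\ge W_T(\pi_i)-7\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:cvar}}

(a) For the cover in Lemma~\ref{lem:cover}(i), $H\le9/(\beta\gamma\eps)$, and so $\eps^2/H^2\ge\beta^2\gamma^2\eps^4/81$. Apply Theorem~\ref{thm:general} with $\eps/7$ in place of $\eps$.

(b) For $r\ge1$, put $\eps_r=2^{-r}$, $\eta_r=\beta^2\gamma^2\eps_r^4/81$ and $k_r=4^rr^6$. Hold cash through scale $k_1$. During \emph{stage} $r$, which consists of the scales $k_r<k\le k_{r+1}$, follow Algorithm~\ref{alg:main} with accuracy $\eps_r$. Its pointers depend only on the market and are computed from day $1$. The test of whether the past satisfies $j$ uses the portfolios actually played. As before, the past always satisfies a certificate from one of the covers, so the strategy is $\gamma$-safe.

The argument for a settled scale $k$ used only that the algorithm is in force after day $2^{k-2q}$. It therefore applies to all but the first $2q$ scales of a stage. Let $B_r$ be the number of $(7\eps_r,\eta_r)$-bad scales in stage $r$. Then $\E B_r\le C_{\beta,\gamma}4^rr^4$, and so
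\[
\sum_r\E B_r/k_r<\infty .
\]
Hence $B_r/k_r\to0$ almost surely. Since $k_r$ grows at least geometrically, also $(B_1+\dots+B_r)/k_r\to0$. Thus the bad scales almost surely have density zero.

For a scale $k$ in stage $r$ we have $4^rr^6<k\le256\cdot4^rr^6$. Consequently
\[
7\eps_r\le\frac{C(\log k)^3}{\sqrt k},\qquad \eta_r\ge\frac{\beta^2\gamma^2r^{12}}{81k^2}.
\]
For large $r$ and $T$ in scale $k$, the second bound exceeds $1/\log^2T$. Discarding finitely many further scales completes the proof. \qed

\end{document}
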